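# The Effective Price of a Noisy Prediction in Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

Drygala, Nagarajan and Svensson studied ski rental with one prediction that must be paid for. A predictor that errs at random can be called again, so accuracy can be traded against price. We determine the rate of exchange. If skis cost $b$, a call costs $c$, and each answer is independently correct with probability $p>1/2$, then the optimal competitive ratio is $1+\frac{1+o(1)}{2p-1}\sqrt{c/(2b)}$ as $c/b\to0$. One algorithm attains this for every $p$ without knowing $p$. More generally, any classifier of short and long seasons is, to leading order, as good as a perfect predictor of price $Kc$, where $K$ is twice the optimal expected number of mistakes in Feldman's two-armed bandit. We also find the exact price at which a classifier becomes useless, and the number of calls that an optimal algorithm makes to a yes/no predictor. For noisy numerical forecasts, a cube root of the price appears.

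## 1 INTRODUCTION

Learning-augmented algorithms use predictions to improve on worst-case guarantees (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Drygala et al. (2023) observed that predictions have a price, and that this changes how they should be used. For ski rental with buying cost $b$ and a perfect prediction of price $c$, their deterministic algorithm waits about $\sqrt{cb}$ days before asking and has ratio about $1+\sqrt{c/b}$. They handle errors by hedging against the single answer, and they turn to the Bahncard problem to study repeated calls.

Often, however, a second opinion is for sale: we can run another simulation or consult another expert. This suggests a question that does not arise when predictions are free.

*What is a noisy predictor worth, measured in the price of a perfect one?*

The obvious approach simulates a perfect answer by a majority vote, which multiplies the price by a factor of order $\log(b/c)$. We show that the true factor does not depend on $b/c$, and we identify it. Doing so also answers the three questions of Drygala et al. for a noisy predictor: (i) when to ask, (ii) whether to ask, and (iii) how often to ask.

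### 1.1 Ski Rental with a Noisy Predictor

Time is continuous and the season has an unknown length $x>0$. Renting costs 1 per unit of time, buying costs $b$, and each call to the predictor costs $c>0$. Using a random seed and the answers so far, an algorithm chooses its next action (a call or the purchase) and a time for it, no earlier than the previous action. Only actions at times before $x$ are carried out.

Let $\tau\in[0,\infty]$ be the planned purchase time and $N$ the number of calls carried out. The cost is $x+cN$ if $\tau\ge x$, and $\tau+b+cN$ otherwise. The competitive ratio is $\sup_x \mathbb E^x[\text{cost}]/\min\{x,b\}$, where the superscript indicates the season. We write $\rho$ for its infimum over all algorithms. Without predictions, the optimal ratio is $e/(e-1)$ (Karlin et al., 1994).

**Predictors:** A *classifier* is a pair of distinct distributions $P_0,P_1$ on a finite set. Each call returns an independent sample from $P_0$ if $x<b$, and from $P_1$ if $x\ge b$. An answer may, for instance, be a confidence score. The simplest classifier is the *$p$-accurate predictor*, which answers "is $x\ge b$?" correctly with probability $p\in(1/2,1]$. For it we write
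$$\gamma=2p-1,\qquad r=\frac{1-p}{p},\qquad\text{so that}\qquad \frac12+\sum_{j\ge1}r^j=\frac1{2\gamma}.$$

In all proofs we rescale so that $b=1$. For any predictor, an algorithm of ratio at most $1+\varepsilon$ then satisfies
$$c\,\mathbb E^t[N]+(1-t)\Pr\nolimits^t[\tau<t]\le\varepsilon t\qquad(0<t<1), \tag{1}$$
$$c\,\mathbb E^2[N]+\mathbb E^2[\min\{\tau,1\}]\le\varepsilon . \tag{2}$$
These follow by subtracting the optimum from the cost on the seasons $t$ and $2$.

### 1.2 Our Contributions

**The effective price:** Our main result (Theorem 3.2) assigns a number $K\ge1$ to each classifier such that, with $z=Kc/b$,
$$\sqrt{z/2}-5z\ \le\ \rho-1\ \le\ \sqrt{z/2}+8z\ln(e/z)\qquad\text{whenever } z\le 1/2 .$$
The constants do not depend on the classifier. A perfect predictor has $K=1$, so we call $Kc$ the *effective price*. The $p$-accurate predictor has $K=1/(2p-1)^2$. The lower bound turns two copies of a ski-rental algorithm into a bandit policy, and the upper bound reverses this construction.

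**When and how often to ask:** For the $p$-accurate predictor, the leading term is attained by a rule that does not know $p$. Every $\sqrt{2bc}$ time units, it asks until "no" leads by one, and it buys if "yes" gets far ahead (Theorem 2.1). For known $p$ we also determine the next term of $\rho$ and the optimal number of calls, even if arbitrary yes/no questions are allowed (Theorem 2.3).

**Whether to ask:** A classifier improves on $e/(e-1)$ exactly when $c<b\,d_{TV}(P_0,P_1)/e$, where $d_{TV}$ is total variation distance (Theorem 2.4). Cheap and expensive predictors are therefore valued differently. Accuracy $3/4$ multiplies a small price by four, but it only halves the highest price worth paying.

**Numerical forecasts:** If each call returns $x$ plus Gaussian noise of variance $\sigma^2$, then $\rho-1$ has order $\min\{1,\sqrt{c/b}+(c\sigma^2)^{1/3}/b\}$ (Theorem 3.6).

Our results need fresh noise in each call. They do not cover errors that persist across calls.

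### 1.3 Related work

The closest work is Drygala et al. (2023), from which we take the cost model and the idea of delaying a call. Im et al. (2022) limit the number of predictions in caching. The survey of Zhao et al. (2026) lists the pricing of predictions among its open directions.

**Free predictions with errors** Gollapudi and Panigrahi (2019) combine several experts for rent-or-buy problems. Gupta et al. (2022) study predictions that are correct with a given probability, and Cardas et al. (2026) study ski rental with stochastic signals. Yoshinaga and Kawase (2026) compute the accuracy at which a free prediction stops helping.

**Sequential testing** Paying for samples goes back to Wald (1945), and the Bayes risk of testing two hypotheses is of order $c\log(1/c)$ (Chernoff, 1959). Here that is only the second term. The square root arises because a short season leaves little budget for calls. Our algorithms alternate sequential tests with pauses. This form extends the CUSUM rule of Page (1954) and is used for change detection by Banerjee and Veeravalli (2013); see also Cao (2026). We contribute the schedule of pauses that optimizes the competitive ratio, and the matching lower bounds. Cube roots of the sampling cost are familiar from minimax testing (see Adusumilli, 2022).

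**Two-armed bandits** The bandit of Section 3 was solved by Feldman (1962), and Keener (1985) analyzed a generalization using ladder variables. We claim no novelty for facts about the bandit itself. Our use of a running minimum follows the "prevailing charge" of Weber (1992).

## 2 THE TIMING AND NUMBER OF NOISY PREDICTIONS

We begin with the $p$-accurate predictor. The algorithm $\mathrm{Lead}(\Delta,h)$ has a spacing $\Delta>0$ and an integer $h\ge1$. It draws $U$ uniformly from $[0,1)$ and holds round $j=0,1,\dots$ at time $(j+U)\Delta$. In each round it calls the predictor until one of the following happens:
$$\begin{cases}\text{“no” leads by } 1 \text{ within the round:}&\text{rent until the next round;}\\ \text{“yes” leads by } h \text{ within the round:}&\text{buy.}\end{cases}$$

**Theorem 2.1.** *Suppose each answer is correct with probability at least $p$, conditionally on everything before it. Then $\mathrm{Lead}(\Delta,h)$ has ratio at most*
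$$1+\max\left\{\frac{c/\gamma+b\,r^h}{\Delta},\ \frac{\Delta/2+ch}{\gamma b}\right\}.$$
*In particular, as $c/b\to0$, the choice $\Delta=\sqrt{2bc}$ and $h=\lceil\ln^2(b/c)\rceil$ gives ratio at most $1+\frac1\gamma\sqrt{\frac{c}{2b}}+O_p\!\left(\frac cb\ln^2\frac bc\right)$ for every $p>1/2$.*

*Proof.* Let $x<1$. The expected number of rounds before $x$ is at most $x/\Delta$. Within a round, the lead $L$ of "yes" has drift at most $-\gamma$ and stays at least $-1$. So a round makes at most $1/\gamma$ calls in expectation. Since $r^{-L}$ is a supermartingale, a round ends in a purchase with probability at most $r^h$ (trivially so if $p=1$). A purchase adds at most 1 to the cost. This gives the first term.

Let $x\ge1$. The cost is at most $1+\tau+cN$. The lead $S$ of "yes" over all rounds has drift at least $\gamma$ and never exceeds $h$, so $\mathbb E[N]\le h/\gamma$. Round $j$ is reached only if $S$ hits $-j$. This has probability at most $r^j$, because $r^S$ is a supermartingale. Hence $\mathbb E[\tau]\le\Delta(\frac12+\sum_{j\ge1}r^j)=\Delta/(2\gamma)$. □

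For $p=1$ the leading term is optimal, by a short argument.

**Observation 2.2.** *For any predictor, even one that reveals $x$, we have $\rho\ge1+\min\{\sqrt{c/(2b)},\,1/4\}$.*

*Proof.* As $\rho$ is nondecreasing in $c$, we may assume $c\le1/2$. Consider an algorithm of ratio at most $1+\varepsilon$. The time $\theta\le\tau$ of its first action does not depend on $x$. By (1), $\Pr[\theta<t]\le\varepsilon t/c$ for $t\le1/2$. By (2),
$$\varepsilon\ge\int_0^{1/2}(1-\varepsilon t/c)^+dt\ge\min\{c/(2\varepsilon),\,1/4\}. \qquad\square$$

Taking $p=h=1$ in Theorem 2.1, the optimal randomized ratio for the predictor of Drygala et al. is thus $1+\sqrt{c/(2b)}+O(c/b)$. With noise, a logarithmic term appears. It is the cost of confirming a purchase.

**Theorem 2.3.** *Fix $p\in(1/2,1)$ and let $n^*=\dfrac{3\ln(b/c)}{2\gamma\ln(1/r)}$. For the $p$-accurate predictor, as $c/b\to0$,*
$$\rho=1+\frac1\gamma\sqrt{\frac c{2b}}+\left(\frac12+o(1)\right)\frac{c\,n^*}{b}.$$
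*Lead attains this with suitable parameters. Every algorithm that attains it makes $(1+o(1))n^*$ calls in expectation on the season $2b$. All of this remains true if each call may pose an arbitrary yes/no question about $x$, answered correctly with probability $p$ independently of the other calls.*

The proof is in Appendix A.1.

### 2.1 When a Predictor Is Worth Its Price

**Theorem 2.4.** *For every classifier, $\rho<\frac e{e-1}$ if and only if $c<\frac be\,d_{TV}(P_0,P_1)$.*

*Proof.* We prove "only if" here and the converse in Appendix A.2. Write $\nu=d_{TV}(P_0,P_1)$ and suppose $c\ge\nu/e$. Let $x$ have density $e^{-x}$ on $(0,1)$ and equal 2 with probability $1/e$. The expected optimum is $1-1/e$, so it suffices to show that every algorithm has expected cost $V\ge1$.

We may assume that $V$ is finite, that $\tau\le1$, and that all calls precede time 1. Enforcing the last two conditions increases no cost on these seasons.

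Let *run $i$* be the execution in which the season never ends and the answers come from $P_i$. Let $\tau_i$ be its purchase time. The seasons in $(0,1)$ follow run 0, and their rent and purchase costs contribute
$$\int_0^{\tau_0}xe^{-x}dx+(\tau_0+1)(e^{-\tau_0}-e^{-1})=1-\frac{\tau_0+1}e .$$
The season 2 contributes $(\tau_1+1)/e$. With sums over the times $t$ of calls, we get
$$V=1-\frac{\mathbb E[\tau_0-\tau_1]}e+c\,\mathbb E\sum_{\text{run }0}(e^{-t}-e^{-1})+c\,\mathbb E\sum_{\text{run }1}e^{-1}. \tag{3}$$

Give the runs the same seed, and couple their $j$-th answers so that they differ with probability $\nu$, independently over $j$. A call is *common* if all earlier answers agreed. If no answers differ, then $\tau_0=\tau_1$. If they first differ at time $t$, then $\tau_0-\tau_1\le1-t$. Keeping only the common calls in (3) gives
$$V\ge1+\mathbb E\sum_{\text{common}}\left(c\,e^{-t}-\frac\nu e(1-t)\right)\ge1. \qquad\square$$

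*Remark 2.5.* The threshold is $b/e$ for a predictor that reveals $x$. Such a predictor can simulate the 1-accurate one. Conversely, on the seasons above, the best continuation after a call depends only on whether $x\ge b$.

## 3 THE EFFECTIVE PRICE OF A CLASSIFIER

Consider the following game. There are two sources, a *good* one that emits independent samples from $P_1$ and a *bad* one that emits them from $P_0$. A hidden fair coin decides which is which. At each step we sample a source of our choice, and sampling the bad one is a *mistake*. We define
$$K=2\inf_{\text{policies}}\mathbb E[\text{number of mistakes over infinitely many steps}].$$
The first sample is a mistake with probability $1/2$, so $K\ge1$. A policy is *myopic* if it always samples a source whose posterior probability of being good is at least $1/2$.

**Theorem 3.1** (Feldman, 1962). *For each $n$, every myopic policy minimizes the expected number of mistakes in the first $n$ steps. Hence it makes $K/2$ mistakes in expectation in total.*

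We recall the short proof in Appendix B.1. We can now state our main theorem.

**Theorem 3.2.** *For every classifier, if $z=Kc/b\le1/2$, then*
$$\sqrt{z/2}-5z\le\rho-1\le\sqrt{z/2}+8z\ln(e/z).$$

Since $\rho$ is nondecreasing in $c$ and at most $e/(e-1)$, it follows that $\rho-1=\Theta(\min\{1,\sqrt{Kc/b}\})$ at all prices, with absolute constants.

Let $Z=\sum_y\sqrt{P_0(y)P_1(y)}<1$. The next lemma helps to evaluate $K$.

**Lemma 3.3.**

*(a) $K\le 1/(1-Z)\le4K$.*

*(b) If an involution of the answers exchanges $P_0$ and $P_1$, then $K=\sum_{n\ge0}\big(1-d_{TV}(P_0^{\otimes n},P_1^{\otimes n})\big)$.*

*(c) The $p$-accurate predictor has $K=1/\gamma^2$.*

*Proof of (a).* Let $Q_j$ be the law of a transcript of the game when source $j$ is good. Define its *overlap* as $B=\sum_w\sqrt{Q_1(w)Q_2(w)}$, averaged over the seed if the policy is randomized. One more sample multiplies the overlap by $Z$, whichever source is used.

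A myopic step after this transcript errs with probability $\frac12\sum_w\min\{Q_1(w),Q_2(w)\}$. This is at most $B/2$, and by Cauchy–Schwarz it is at least $B^2/4$. Therefore
$$\frac1{4(1-Z)}\le\frac12\sum_{n\ge0}Z^{2n}\le K\le\sum_{n\ge0}Z^n=\frac1{1-Z}. \qquad\square$$

Parts (b) and (c) are not needed for Theorem 3.2, and we prove them in Appendix B.1. The argument above also shows that myopic play after any almost surely finite transcript of overlap $B$ makes at most
$$\frac B{2(1-Z)}\le2BK \tag{4}$$
further mistakes in expectation.

### 3.1 Lower Bound from Two Copies of an Algorithm

A good algorithm buys early on a long season and calls rarely on a short one. If we attach a copy to each source, then the copy on the good source should buy before the other has made many calls.

*Proof of the lower bound in Theorem 3.2.* Take an algorithm of ratio at most $1+\varepsilon$. Attach an independent copy to each source, and simulate both on a common clock, breaking ties in favor of source 1. Stop as soon as one copy buys, or when all actions at times up to $1/2$ are done. From then on, play myopically. The simulation is almost surely finite by (1) and (2).

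The copy on the bad source performs run 0, as defined in Section 2.1, and the other performs run 1. Let $s=\min\{\tau_1,1/2\}$. It is independent of run 0, and $\mathbb E[s]\le\varepsilon$ by (2). Let $N_0(t)$ count the calls of run 0 at times up to and including $t$. Taking right limits in (1) gives
$$c\,\mathbb E[N_0(t)]+\tfrac12\Pr[\tau_0\le t]\le\varepsilon t\qquad(0\le t\le1/2).$$
Conditioning on $s$ gives the first two bounds below, and (2) gives the third:
$$\mathbb E[N_0(s)]\le\varepsilon^2/c,\qquad\Pr[\tau_0\le s]\le2\varepsilon^2,\qquad\Pr[\tau_1>1/2]\le2\varepsilon .$$

The simulation makes at most $N_0(s)$ mistakes. Partition its transcripts into $E_1$, $E_2$ and $E_0$, according to whether copy 1, copy 2 or neither bought. Then $Q_2(E_1)$ and $Q_1(E_2)$ are at most $2\varepsilon^2$, while $Q_1(E_0)$ and $Q_2(E_0)$ are at most $2\varepsilon$. By Cauchy–Schwarz, the overlap is at most
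$$\sum_{i=0}^2\sqrt{Q_1(E_i)Q_2(E_i)}\le(2\sqrt2+2)\varepsilon\le5\varepsilon .$$
By (4) and the definition of $K$, we have $K/2\le\varepsilon^2/c+10\varepsilon K$. Multiplying by $c$ gives $z/2\le\varepsilon^2+10\varepsilon z\le(\varepsilon+5z)^2$. □

### 3.2 A Matching Algorithm

Two observations guide the construction.

(a) By (1), a short season allows $\varepsilon/c$ calls per unit of time in expectation. We should use this whole allowance.

(b) The allowance should go first to the histories that look most like a long season, as in a myopic policy.

Let $\Lambda_n=\prod_{i\le n}P_1(y_i)/P_0(y_i)\in[0,\infty]$ be the likelihood ratio of the first $n$ answers, and let $M_n=\min_{0\le k\le n}\Lambda_k$. Write $\Pr_i$ and $\mathbb E_i$ for an infinite sequence of answers from $P_i$. Markov's inequality for $\Lambda_n^{\pm1/2}$ gives, for $m,a>0$,
$$\Pr\nolimits_0[\Lambda_n\ge m]\le Z^n/\sqrt m,\qquad\Pr\nolimits_1[\Lambda_n<a^2]\le aZ^n. \tag{5}$$
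So under $P_1$, almost surely $\Lambda_n\to\infty$, and $M_n$ is eventually equal to some $M_\infty>0$.

For $m>0$ and $u\in[0,1)$, define
$$w(m)=\sum_{n\ge0}\Pr\nolimits_0[M_n=m],\qquad G(m,u)=u\,w(m)+\sum_{m'>m}w(m').$$
Only countably many $w(m)$ are nonzero, and these sums are finite by (5). Set $G(0,u)=\infty$. The function $G$ is nonincreasing in $m$.

The algorithm Pace uses $\varepsilon=\sqrt{z/2}$ and $a=z^{-2}$, and draws $U$ uniformly from $[0,1)$. After $n\ge0$ answers it acts as follows:
$$\begin{cases}\text{buy at once,}&\text{if }\Lambda_n\ge a^2;\\ \text{make the next call at time }\frac c\varepsilon\,G(M_n,U),&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** *Under $P_0$, for every $y\ge0$, the expected number of $n\ge0$ with $G(M_n,U)<y$ is at most $y$.*

*Proof.* If $w(m)>0$, then $G(m,U)$ is uniform on an interval $I_m$ of length $w(m)$. These intervals are disjoint. As $U$ is independent of the answers, the expected number is $\sum_m|I_m\cap[0,y)|\le y$. □

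**Lemma 3.5.** $\mathbb E_1[G(M_\infty,U)]=K/2$.

*Proof.* In the two-source game, give each source its own $\Lambda$, its own $M$, and an independent $U$. Always sample the source with the larger $M$, breaking ties by the smaller $U$.

The source that is not preferred always has $\Lambda=M$. Indeed, this holds initially, and a source loses preference only when its $\Lambda$ falls to a new minimum. So the preferred source satisfies $\Lambda\ge M\ge M_{\text{other}}=\Lambda_{\text{other}}$. The posterior odds that it is good are $\Lambda/\Lambda_{\text{other}}$, so the policy is myopic. By Theorem 3.1, it makes $K/2$ mistakes in expectation.

We now count the mistakes directly. Fix both infinite sample sequences. Let $(M_\infty,U)$ belong to the good source and $(M'_n,U')$ to the bad one. We claim that sample $n+1$ of the bad source is taken if and only if $(M'_n,U')$ is preferred to $(M_\infty,U)$.

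The condition is necessary because the good source always has $M\ge M_\infty$. It is sufficient because the good source reaches $M_\infty$ after finitely many of its own samples. From then on it cannot be preferred while the bad source has had at most $n$ samples.

Given $(M_\infty,U)$, the expected number of mistakes is therefore
$$\sum_{n\ge0}\big(\Pr\nolimits_0[M'_n>M_\infty]+U\Pr\nolimits_0[M'_n=M_\infty]\big)=G(M_\infty,U). \qquad\square$$

*Proof of the upper bound in Theorem 3.2.* Note that $\varepsilon\le1/2$ and $a\ge4$.

**Case 1: $x<1$.** Lemma 3.4 gives $c\,\mathbb E[N]\le\varepsilon x$. Let $X_n=(\sqrt{\Lambda_n}-1)^2$, so that $X_0=0$. Under $P_0$, a call multiplies the conditional mean of $\Lambda$ by at most 1, and that of $\sqrt\Lambda$ by $Z$. Before the purchase, the expected increase of $X$ in one call is thus at most $2(1-Z)\sqrt{\Lambda_n}\le2a/K$, by Lemma 3.3(a). Optional stopping and Fatou's lemma give
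$$\frac{a^2}4\Pr[\tau<x]\le\mathbb E[X_N]\le\frac{2a}K\cdot\frac{\varepsilon x}c .$$
So $\Pr[\tau<x]\le8\varepsilon x/(az)\le4zx$. The expected cost is at most $(1+\varepsilon+4z)x$.

**Case 2: $x\ge1$.** The cost is at most $1+\tau+cN$. Since $\Lambda_n\to\infty$, we have $\tau\le\frac c\varepsilon G(M_\infty,U)$. Lemma 3.5 gives $\mathbb E[\tau]\le z/(2\varepsilon)=\varepsilon$. By (5), splitting the sum at $\lceil\ln a/(1-Z)\rceil$,
$$\mathbb E[N]\le\sum_{n\ge0}\min\{1,aZ^n\}\le\frac{\ln a+2}{1-Z}\le8K\ln(e/z).$$
The expected cost is at most $1+\varepsilon+8z\ln(e/z)$. □

### 3.3 Numerical Forecasts

A classifier is equally reliable on all seasons on the same side of $b$. An estimate of $x$ is less decisive when $x$ is close to $b$, and this changes the exponent.

**Theorem 3.6.** *Suppose calls return independent, identically distributed numbers with mean $x$ and variance at most $\sigma^2$, where $\sigma>0$. Then*
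$$\rho-1=O\!\left(\min\left\{1,\ \sqrt{c/b}+(c\sigma^2)^{1/3}/b\right\}\right).$$
*For Gaussian answers of variance $\sigma^2$, this is tight up to an absolute constant.*

The proof is in Appendix B.2.

## References

K. Adusumilli. How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841, 2022.

T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory*, 59(10), 2013.

Y. Cao. The cost of selective labeling in sequential risk monitoring. arXiv:2611.00576, 2026.

T. Cardas, L. Perotin, and B. Simon. Ski rental with uniform stochastic signals. arXiv:2610.26214, 2026.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

M. Drygala, S. G. Nagarajan, and O. Svensson. Online algorithms with costly predictions. In *AISTATS*, 2023.

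D. Feldman. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, 33(3), 1962.

S. Gollapudi and D. Panigrahi. Online algorithms for rent-or-buy with expert advice. In *ICML*, 2019.

A. Gupta, D. Panigrahi, B. Subercaseaux, and K. Sun. Augmenting online algorithms with ε-accurate predictions. In *NeurIPS*, 2022.

S. Im, R. Kumar, A. Petety, and M. Purohit. Parsimonious learning-augmented caching. In *ICML*, 2022.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

R. Keener. Further contributions to the "two-armed bandit" problem. *Annals of Statistics*, 13(1), 1985.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

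A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

T. Yoshinaga and Y. Kawase. Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813, 2026.

H. Zhao, X. Tang, P. Chen, Z. Ye, T. Zhu, J. Yin, and S. Deng. Learning-augmented algorithms: guarantees, construction mechanisms, and system-level implications. arXiv:2609.04787, 2026.

## A Missing Proofs in Section 2

### A.1 The Optimal Number of Calls

*Proof of Theorem 2.3.* Let $\varepsilon_0=\sqrt{c/2}/\gamma$. Constants may depend on $p$, and $c$ is sufficiently small.

**Upper bound.** In Theorem 2.1, take $h=\lceil\gamma n^*\rceil$ and $\Delta=\sqrt{2c}-\gamma cn^*$. Then $r^h\le c^{3/2}$, and both terms of the maximum are $\varepsilon_0+cn^*/2+O(c)$.

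**Lower bound.** Consider an algorithm that may ask arbitrary yes/no questions. Let $\varepsilon$ be the larger of $\varepsilon_0$ and its ratio minus 1. We may assume $\varepsilon\le\varepsilon_0+cn^*$, so $\varepsilon=\Theta(\sqrt c)$.

*Step 1: one short season.* Fix $t\in(0,1/2]$ and put
$$\alpha=\Pr\nolimits^t[\tau<t],\qquad m(t)=\Pr\nolimits^2[\tau\ge t],\qquad y=\gamma\varepsilon t/c,\qquad k=\lfloor y\rfloor=O(c^{-1/2}).$$
Consider the calls before time $t$ whose true answers differ between the seasons $t$ and 2. Let $S$ be the number of their answers that favor 2, minus the number that favor $t$. The transcript before time $t$ has likelihood ratio $r^{-S}$ for season 2 against season $t$. Thus $\mathbb E^t[r^{-S}]=1$ and $m(t)=\mathbb E^t[r^{-S};\tau\ge t]$. Wald's identity and (1) give
$$\mathbb E^t[-S]\le\gamma\,\mathbb E^t[N]\le y-\frac{\gamma\alpha}{2c}.$$

Let $f$ interpolate $s\mapsto r^s$ linearly between integers, and let $\ell(s)=r^k(1-(1-r)(s-k))$. Then $\ell(y)=f(y)$, and by convexity $\ell(s)\le r^s$ for every integer $s$. Hence
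$$m(t)\ge f(y)+r^k(1-r)\frac{\gamma\alpha}{2c}-\mathbb E^t[\ell(-S);\tau<t].$$

For $j=c^{-1/2}$ we have $S\le j+r^{j-S}/\ln(1/r)$. So $\mathbb E^t[S;\tau<t]\le j\alpha+O(c)$, and the last expectation in the display is at most $O(r^k\alpha c^{-1/2})+O(c)$. There are therefore constants $C_1,C_2>0$, independent of $t$, with
$$\psi(t):=m(t)-f(\gamma\varepsilon t/c)+C_1c\ \ge\ C_2\,r^k\alpha/c\ \ge\ 0. \tag{6}$$

*Step 2: integration.* By (2), $\int_0^{1/2}m(t)\,dt\le\varepsilon-c\,\mathbb E^2[N]$. Also $\int_0^\infty f=1/(2\gamma)$, and $f$ decays exponentially. So
$$\int_0^{1/2}f(\gamma\varepsilon t/c)\,dt=\varepsilon_0^2/\varepsilon-O(c)\ge2\varepsilon_0-\varepsilon-O(c).$$
Together these give
$$c\,\mathbb E^2[N]+\int_0^{1/2}\psi(t)\,dt\le2(\varepsilon-\varepsilon_0)+O(c). \tag{7}$$

*Step 3: the cost of confirmation.* By (7), $\int_0^{1/2}\psi=O(c\ln(1/c))$. Fix a large integer $k$. The times $t$ with $\lfloor\gamma\varepsilon t/c\rfloor=k$ form an interval of length $\Theta(\sqrt c)$. One of them has $\psi(t)=O(\sqrt c\ln(1/c))$, and for this $t$, (6) gives $\alpha=O_k(c^{3/2}\ln(1/c))$. By (2) and Markov's inequality, $m(t)\le\varepsilon/t=O(1/k)$.

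Each call contributes at most $\gamma\ln(1/r)$ to the relative entropy of the transcript under season 2 with respect to season $t$. The chain rule and data processing, applied to the event $\{\tau<t\}$, yield
$$\gamma\ln(1/r)\,\mathbb E^2[N]\ge(1-m(t))\ln(1/\alpha)-\ln2 .$$
Letting $c\to0$ and then $k\to\infty$ shows that $\mathbb E^2[N]\ge(1-o(1))n^*$.

By (7), $\varepsilon\ge\varepsilon_0+(\frac12-o(1))cn^*$. This exceeds $\varepsilon_0$, so $1+\varepsilon$ is the ratio of the algorithm, and the lower bound follows. Finally, if $\varepsilon=\varepsilon_0+(\frac12+o(1))cn^*$, then (7) also gives $\mathbb E^2[N]\le(1+o(1))n^*$. □

### A.2 Improving on $e/(e-1)$ below the Threshold

*Proof of the "if" part of Theorem 2.4.* Suppose $c<\nu/e$, and let $Y_+=\{y:P_1(y)>P_0(y)\}$. Consider the strategy $A$ that makes one call, at a uniformly random time $s\in[0,\eta]$. It buys at once if the answer is in $Y_+$, and at time 1 otherwise. By (3), its expected cost on the distribution of Section 2.1 is
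$$V=1-\mathbb E\left[\frac\nu e(1-s)-ce^{-s}\right].$$
Fix $\eta\in(0,1)$ small enough that $\kappa:=1-V>0$.

On a season $x<1$, the expected cost of $A$ is
$$g(x)=x+\frac1\eta\int_0^{\min\{x,\eta\}}\big(c+P_0(Y_+)(s+1-x)\big)\,ds .$$
This formula defines a Lipschitz function on $[0,1]$ with $g(0)=0$. The expected cost $g_\infty$ of $A$ on the season 2 bounds its expected cost on every $x\ge1$. We have $V=\int_0^1e^{-x}g(x)\,dx+g_\infty/e$.

We mix $A$ with purchases that use no prediction. For small $\delta>0$, let $R=\frac e{e-1}-\kappa\delta$, and let $u$ solve
$$u'=u-R+\delta g',\qquad u(0)=1-\delta .$$
Multiplying by $e^{-x}$ and integrating by parts gives
$$u(1)=\delta\,(g(1)-g_\infty-\kappa). \tag{8}$$
Moreover $u'(x)=-e^x/(e-1)+O(\delta)$ uniformly on $[0,1]$, so $u$ is decreasing. Let $x_1$ be the zero of $u$ if $u(1)<0$, and let $x_1=1$ otherwise. In both cases $x_1=1-O(\delta)$.

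The algorithm runs $A$ with probability $\delta$. The remaining probability is spread over purchase times, with density $-u'$ on $[0,x_1]$ and an atom $u(x_1)$ at time 1.

The expected cost, as a function of $x$, has derivative $u-u'+\delta g'=R$ on $(0,x_1)$ and derivative $\delta g'\le R$ on $(x_1,1)$. So it is at most $Rx$ for $x<1$. For $x\ge1$ it is at most
$$Rx_1+u(x_1)+\delta\,(g_\infty-g(x_1)).$$
On $[x_1,1]$ we have $u'=-R+O(\delta)$, so $Rx_1+u(x_1)=R+u(1)+O(\delta^2)$. By (8), the last display equals $R-\kappa\delta+O(\delta^2)$. For small $\delta$, the ratio is thus at most $R<e/(e-1)$. □

## B Missing Proofs in Section 3

### B.1 The Two-Source Game

*Proof of Theorem 3.1.* This is the classical interchange argument. Give weights $u$ and $v$ to the hypotheses that source 1 and source 2 are good. Let $V_n(u,v)$ be the least weighted expected number of mistakes in $n$ steps. Define
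$$(T_1\phi)(u,v)=\sum_y\phi(uP_1(y),vP_0(y)),\qquad(T_2\phi)(u,v)=\sum_y\phi(uP_0(y),vP_1(y)).$$
Then $V_0=0$ and $V_n=\min\{A_n,B_n\}$, where $A_n=v+T_1V_{n-1}$ and $B_n=u+T_2V_{n-1}$ are the costs of starting with source 1 and source 2.

Put $F_n=B_n-A_n$, so that $V_n=B_n-F_n^+=A_n-F_n^-$. The two operators commute and fix linear functions, which gives
$$F_{n+1}=T_1F_n^+-T_2F_n^-.$$
As $F_1=u-v$, induction shows that $F_n$ is nondecreasing in $u$. By symmetry, $F_n(v,v)=0$. So source 1 is optimal when $u\ge v$, and source 2 is optimal when $u\le v$. Monotone convergence gives the statement about the total. □

*Proof of Lemma 3.3(b).* Apply the involution to every sample from source 2. Under any policy, the resulting samples are independent with law $P_1$ if source 1 is good, and with law $P_0$ otherwise. A myopic policy therefore errs at step $n+1$ with probability $\frac12(1-d_{TV}(P_0^{\otimes n},P_1^{\otimes n}))$. Summing over $n$ proves the claim. □

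*Proof of Lemma 3.3(c).* The case $p=1$ follows from (b), so let $p<1$. Under $P_0$, the lead of "yes" takes $1/\gamma$ steps in expectation to fall by one. So $w(r^j)=1/\gamma$ and $G(r^j,u)=(j+u)/\gamma$ for integers $j\ge0$. Under $P_1$, the lead reaches $-j$ with probability $r^j$. Lemma 3.5 gives
$$\frac K2=\frac1\gamma\Big(\frac12+\sum_{j\ge1}r^j\Big)=\frac1{2\gamma^2}. \qquad\square$$

### B.2 Numerical Forecasts

*Proof of Theorem 3.6.* **Upper bound.** Let $\varepsilon=\sqrt c+(c\sigma^2)^{1/3}$. If $\varepsilon>1$, we ignore the predictor, so assume $\varepsilon\le1$.

A *vote* averages $\lceil64\sigma^2\rceil$ fresh answers and says "yes" if the average is at least $1/2$. It costs at most $c+64c\sigma^2\le65\varepsilon^2$. By Chebyshev's inequality, it says "no" with probability at least $3/4$ if $x\le1/4$, and "yes" with probability at least $3/4$ if $x\ge3/4$.

Run $\mathrm{Lead}(\varepsilon,\infty)$ on votes until $\lceil1/\varepsilon\rceil$ votes have been taken in total. Every round takes a vote, so this happens at a time $\theta\le2$. At that time, compute the average $\bar Y$ of $\lceil\varepsilon/c\rceil$ fresh answers. Buy at once if $\bar Y\ge1$, and at time 2 otherwise.

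The votes cost at most $130\varepsilon$ and the final calls cost at most $2\varepsilon$. Say that $\bar Y$ *errs* if exactly one of $\bar Y$ and $x$ is at least 1, and let $q$ be the probability of this. Then
$$q\,|x-1|\le\mathbb E|\bar Y-x|\le\sqrt{c\sigma^2/\varepsilon}\le\varepsilon .$$

**Case 1: $x\ge3/4$.** As in Theorem 2.1, round $j$ is reached with probability at most $3^{-j}$, so $\mathbb E[\theta]\le\varepsilon$. Rent and purchase exceed the optimum by at most $\theta$, plus $2|x-1|$ if $\bar Y$ errs. The expected excess is $O(\varepsilon)$.

**Case 2: $1/4<x<3/4$.** A purchase has probability at most $q\le4\varepsilon$. The expected excess is again $O(\varepsilon)$.

**Case 3: $x\le1/4$.** As in Theorem 2.1, at most $2x/\varepsilon$ votes are taken in expectation, at a cost of at most $130\varepsilon x$. By Markov's inequality, $\Pr[\theta<x]\le2x$. Given this event, the final calls and a possible purchase add at most $2\varepsilon+q\le6\varepsilon$ in expectation. The expected excess is $O(\varepsilon x)$.

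In each case the ratio is $1+O(\varepsilon)$.

**Lower bound.** Observation 2.2 gives the term $\sqrt c$. For the other term, take an algorithm of ratio $1+\varepsilon$. We may assume $0<\varepsilon\le1/16$. Let $\delta=8\varepsilon$, and let $E$ be the event $\{\tau<1-\delta\}$.

On the season $1-\delta$, the excess is at least $cN+\delta\mathbf 1_E$. So $\Pr^{1-\delta}[E]\le1/8$ and $\mathbb E^{1-\delta}[N]\le\varepsilon/c$. On the season $1+\delta$, the cost outside $E$ is at least $\min\{1+\delta,2-\delta\}=1+\delta$. So $\Pr^{1+\delta}[E]\ge7/8$.

Each Gaussian answer has relative entropy $2\delta^2/\sigma^2$ between these seasons. The chain rule and data processing, applied to the transcript before time $1-\delta$, give
$$\frac{128\,\varepsilon^3}{c\sigma^2}=\frac\varepsilon c\cdot\frac{2\delta^2}{\sigma^2}\ge\frac34\ln7>1 .$$
Hence $\varepsilon\ge(c\sigma^2/128)^{1/3}$. □
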